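# Stochastic Random Search: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Chayti, El Bakkali El Kadi, Saadi and Jaggi showed that two-point random search on minibatches finds an $\varepsilon$-stationary point with $\mathcal O(d/\varepsilon^4)$ function evaluations when the samples are $(L_0,L_1)$-smooth. We give a half-page proof. Write the objective as the minibatch loss plus a residual. The method takes the better trial point for the former and, at worst, the worse one for the latter. Expanding both to first order and averaging yields the theorem, with smaller constants and a wider range of step sizes. Separately, we show that the samples need no smoothness bound when the directions are rotation invariant.

## 1 Introduction

Zeroth-order methods minimize a function from its values alone. Some turn these values into gradient estimates. Others, called direct-search methods, only compare a few trial points and keep the best one. Random search is the case in which the trial points lie on a random line through the current iterate.

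When the objective is an expectation, the comparison is made on a minibatch and may select the wrong point. Chayti et al. [5] proved that random search still attains the $\mathcal O(d/\varepsilon^4)$ complexity of gradient estimation [8]. This is their main result. It appears as their Theorem 4.3 and, under a second form of the smoothness assumption, as their Theorem C.5.

Their proof treats the comparison as a noisy measurement of the true objective. It establishes a descent inequality with two estimation errors, merges these errors by optimizing over a common shift, and then bounds the merged error by integrating the gradient noise between the trial points.

We show that all three steps can be omitted. The comparison is exact for the minibatch loss, so we measure progress by the *minibatch* gradient, whose expected norm is at least the norm of the true gradient. We then never need to ask which trial point is truly better.

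## 2 Related Work

**Direct search and STP.** The Stochastic Three Points method (STP) is due to Bergou et al. [2]. We use their exploration assumption and their observation that the better of $x\pm\eta s$ gains $\eta|\langle\nabla f(x),s\rangle|$ to first order. The $(L_0,L_1)$ condition originates in [14].

**STP in the stochastic setting.** The argument closest to ours is Lemma 2 of Boucherouite et al. [4], for minibatch STP. They already split the objective into the minibatch loss and a residual, and they apply the STP estimate to the first part. They bound the residual by its absolute value, which does not shrink with the step size, and obtain $\mathcal O(d^3/\varepsilon^6)$. We keep their splitting and expand the residual too, so that its value cancels. The insight that only the variation of the noise between the trial points matters belongs to [5].

**Comparison oracles.** The two-point update also appears in [10] and in [9], where assumptions on the noise in function values lead to rates of order $\varepsilon^{-6}$. Later work treats a multi-point ranking method [13] and oracles of prescribed reliability [7]. These results concern other algorithms or other assumptions. We know of no earlier proof of the theorem of [5] besides the original.

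**Gradient-based methods.** One-step bounds of the form "gradient norm minus gradient error" are familiar from sign and normalized SGD [3, 6]. For two-point gradient estimators, sharp dimension dependence follows from concentration or Poincaré inequalities on the sphere [12, 1]. Section 5 uses that idea through the rotation argument of Maurey and Pisier [11].

**Our contribution in context.**

- **Sample smoothness.** One short argument proves both forms of the main theorem of [5] (Theorem 4.1). The proof is in Appendix A and relies only on Section 3.
- **Average smoothness.** For rotation-invariant directions, the same rate holds when only the mean objective is smooth (Theorem 5.2). The main proof does not use this extension.

## 3 General Algorithmic Framework

The objective is $f(x)=\mathbb E_\xi[f_\xi(x)]$ on $\mathbb R^d$, where $f_\xi(x)$ is differentiable in $x$ and measurable in $\xi$. As in [5], $f$ is finite and differentiable, and $f^\star=\inf f>-\infty$. We write $F_0=f(x_0)-f^\star$. All norms are Euclidean.

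### 3.1 Smoothness and noise assumptions

Call a differentiable function $\phi$ *$K$-smooth at $x$* if $\|\nabla\phi(y)-\nabla\phi(x)\|\le K\|y-x\|$ for every $y$. The usual quadratic bound then holds:

$$
\big|\phi(x+v)-\phi(x)-\langle\nabla\phi(x),v\rangle\big|
=\Big|\int_0^1\langle\nabla\phi(x+uv)-\nabla\phi(x),v\rangle\,du\Big|
\le\frac K2\|v\|^2. \tag{1}
$$

**Assumption 1 (Bounded gradient variance).** For every $x$, we have $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2 (Sample smoothness).** Almost every $f_\xi$ is $\ell_\xi(x)$-smooth at every $x$, where either

- (a) $\ell_\xi(x)=L_0+L_1\|\nabla f(x)\|$, as in [5, Theorem 4.3], or
- (b) $\ell_\xi(x)=L_0+L_1\|\nabla f_\xi(x)\|$, as in [5, Theorem C.5].

Put $\bar L_0=L_0$ in case (a) and $\bar L_0=L_0+L_1\sigma$ in case (b). Since $\mathbb E\|\nabla f_\xi(x)\|\le\|\nabla f(x)\|+\sigma$, both cases give

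$$
\mathbb E\,\ell_\xi(x)\le\bar L_0+L_1\|\nabla f(x)\|. \tag{2}
$$

### 3.2 Random directions

**Assumption 3 (Exploration).** A direction $s\sim\mathcal D$ satisfies $\mathbb E\|s\|^2=1$, and there is $\mu>0$ such that $\mathbb E|\langle g,s\rangle|\ge\mu\|g\|$ for every $g$.

We call $\mathcal D$ *isotropic* if $\mathbb E[ss^\top]=I/d$, that is, $\mathbb E\langle g,s\rangle^2=\|g\|^2/d$ for every $g$.

By symmetry, $\mathcal N(0,I/d)$ and the uniform law on the unit sphere are isotropic. The Gaussian has $\mu=\sqrt{2/(\pi d)}$. The same $\mu$ works for the sphere, because the Gaussian is a uniform unit vector times an independent radius of mean at most one.

### 3.3 Algorithm

**Algorithm 1 (Random search with subsampling).** Fix $x_0$, a step size $\eta>0$ and a batch size $b$. For $t=0,1,\dots$:

1. Draw $s_t\sim\mathcal D$ and samples $\xi_{t,1},\dots,\xi_{t,b}$, independently of each other and of the past.
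2. Set $\hat f_t=\frac1b\sum_{j=1}^b f_{\xi_{t,j}}$ and $x_t^\pm=x_t\pm\eta s_t$.
3. Let $x_{t+1}$ minimize $\hat f_t$ over $\{x_t^+,x_t^-\}$.

### 3.4 General descent bound

Let $r_t=f-\hat f_t$ be the residual. The new iterate is one of the two trial points, and it is the better one for $\hat f_t$. Therefore

$$
f(x_{t+1})=\hat f_t(x_{t+1})+r_t(x_{t+1})\;\le\;\min_\pm\hat f_t(x_t^\pm)+\max_\pm r_t(x_t^\pm). \tag{3}
$$

## 4 General Stochastic Functions with Subsampling

### 4.1 Sample smoothness

When we expand (3) around $x_t$, the constant terms add up to $f(x_t)$. The minimum gains $\eta|\langle\nabla\hat f_t(x_t),s_t\rangle|$, and the maximum loses $\eta|\langle\nabla r_t(x_t),s_t\rangle|$. Averaging gives the main result.

**Theorem 4.1 (Sample smoothness).** *Let Assumptions 1–3 hold with $\mathcal D$ isotropic, and let $\eta\le\mu/(3L_1)$, with no restriction if $L_1=0$. For all $b,T\ge1$,*

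$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|
\le\frac1\mu\left(\frac{2F_0}{\eta T}+3\bar L_0\eta+\frac{2\sigma}{\sqrt{db}}\right). \tag{4}
$$

**Choice of stepsize.** With $\eta=\min\big\{\mu/(3L_1),\sqrt{2F_0/(3\bar L_0T)}\big\}$, the right side of (4) is at most

$$
\frac1\mu\left(\frac{6L_1F_0}{\mu T}+2\sqrt{\frac{6\bar L_0F_0}{T}}+\frac{2\sigma}{\sqrt{db}}\right).
$$

Any positive upper bound may stand in for $F_0$ here.

**Complexity.** This expression is at most $\varepsilon$ once

$$
T\ge\frac{18L_1F_0}{\mu^2\varepsilon}+\frac{216\bar L_0F_0}{\mu^2\varepsilon^2},
\qquad b\ge\frac{36\sigma^2}{\mu^2d\,\varepsilon^2}.
$$

For $\mu\asymp d^{-1/2}$, the smallest such positive integers give

$$
\text{Calls}=2bT=\mathcal O\!\left(\Big(1+\frac{dL_1F_0}{\varepsilon}+\frac{d\bar L_0F_0}{\varepsilon^2}\Big)\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\right),
$$

with leading term $d\bar L_0F_0\sigma^2/\varepsilon^4$.

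### 4.2 Significance of the result

**Strength.** Theorem 4.1 contains both statements of [5]. The last column below lists the coefficients of the three terms in (4).

| Result | Smoothness | Directions | Largest step | Coefficients |
|---|---|---|---|---|
| [5, Theorem 4.3] | (a) | isotropic | $\mu/(5L_1)$ | unspecified |
| [5, Theorem C.5] | (b) | sphere | $\mu/(16L_1)$ | $4,\ 18,\ 16$ |
| Theorem 4.1 | (a) or (b) | isotropic | $\mu/(3L_1)$ | $2,\ 3,\ 2$ |

**Simplicity.** Both proofs use the quadratic bound, the smoothness and variance of an average, and a telescoping sum. The proof in [5] needs three further components:

- the descent theorem for inexact values (Theorem B.1);
- the optimization over translations (Section 3.5);
- the estimate for the error in the difference of values (Lemmas 4.2 and C.4).

Inequality (3) replaces all three. The proof in Appendix A never estimates the error of a function value or of a difference of values.

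**Isotropy.** In [5], isotropy is assumed just before Lemma 4.2 and is not repeated in the statement of Theorem 4.3. Without it, our proof still gives (4), with $1/\sqrt d$ replaced by $\lambda_{\max}(\mathbb E[ss^\top])^{1/2}\le1$. Appendix C shows that the bound with $1/\sqrt d$ is false for general directions satisfying Assumption 3, so the hypothesis cannot simply be dropped.

## 5 Average Smoothness and Helper Feedback

Inequality (3) also yields the other convergence bounds of [5]. In this section we replace Assumption 2 by *average smoothness*: $f$ is $(L_0+L_1\|\nabla f(x)\|)$-smooth at every $x$. The proofs are in Appendix B.

**Lemma 5.1 (Inexact comparisons; [5, Theorem 6.1]).** *Suppose that average smoothness and Assumption 3 hold, and that $\eta\le\mu/L_1$. Run Algorithm 1 with any random surrogates $\hat f_t$ satisfying $\mathbb E|r_t(x_t^+)-r_t(x_t^-)|\le\delta$ for all $t$. Then*

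$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac1\mu\left(\frac{2F_0}{\eta T}+L_0\eta+\frac{2\delta}{\eta}\right).
$$

If the sample values have variance at most $\sigma_0^2$, minibatches allow $\delta=2\sigma_0/\sqrt b$, which gives [5, Theorem 4.1]. If the samples are $G$-Lipschitz, then $|f_\xi(x_t^+)-f_\xi(x_t^-)|\le2G\eta\|s_t\|$, so they allow $\delta=2G\eta/\sqrt b$. This gives the finite-sum bound [5, equation (9)] without its epoch-length factor.

A third choice of $\delta$ comes from joining the trial points by a random semicircle.

**Theorem 5.2 (Average smoothness suffices).** *Suppose that average smoothness and Assumptions 1 and 3 hold. Let each $f_\xi$ be continuously differentiable, let $\mathcal D$ be invariant under orthogonal maps, and let $d\ge2$. For $\eta\le\mu/L_1$, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac1\mu\left(\frac{2F_0}{\eta T}+L_0\eta+\frac{2\pi\sigma}{\sqrt{(d-1)b}}\right).
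$$

For spherical or Gaussian directions, the $\mathcal O(d/\varepsilon^4)$ complexity thus requires no bound on the curvature of the samples.

## 6 Limitations, Future Work, and Conclusion

**Limitations.** As in [5], the $\mathcal O(d/\varepsilon^4)$ guarantees use one shared minibatch for both trial points, of size about $\sigma^2/\varepsilon^2$.

**Future work.** We do not know exactly which direction distributions admit the conclusion of Theorem 5.2.

**Conclusion.** Stochastic random search is exact random search on the minibatch loss. Expanding that loss and the residual at the current point is enough to obtain the $\mathcal O(d/\varepsilon^4)$ rate.

# Supplementary Materials

## A Analysis under Sample Smoothness

**Proof of Theorem 4.1.** Condition on $x_t=x$ and drop the index $t$ from $s_t,\hat f_t,r_t$. Put $\ell=\frac1b\sum_j\ell_{\xi_{t,j}}(x)$ and $L=\mathbb E\ell$. By the triangle inequality, $\hat f$, $f$ and $r=f-\hat f$ are smooth at $x$ with constants $\ell$, $L$ and $\ell+L$. Apply (1) to both terms of (3):

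$$
\begin{aligned}
f(x_{t+1})&\le\min_\pm\hat f(x\pm\eta s)+\max_\pm r(x\pm\eta s)\\
&\le f(x)-\eta|\langle\nabla\hat f(x),s\rangle|+\eta|\langle\nabla r(x),s\rangle|+\big(\ell+\tfrac L2\big)\eta^2\|s\|^2.
\end{aligned}\tag{5}
$$

The direction is independent of the batch, so exploration and Jensen's inequality give

$$
\mathbb E|\langle\nabla\hat f(x),s\rangle|\ge\mu\,\mathbb E\|\nabla\hat f(x)\|\ge\mu\|\nabla f(x)\|.
$$

The vector $\nabla r(x)$ is the mean of $b$ independent centered vectors, so isotropy and Assumption 1 give

$$
\mathbb E|\langle\nabla r(x),s\rangle|\le\sqrt{\mathbb E\|\nabla r(x)\|^2/d}\le\frac{\sigma}{\sqrt{db}}.
$$

The last term of (5) has mean $\frac32L\eta^2$. By (2) and $3L_1\eta\le\mu$, this is at most $\frac32\bar L_0\eta^2+\frac12\mu\eta\|\nabla f(x)\|$. Hence

$$
\mathbb E[f(x_{t+1})\mid x_t]+\frac{\mu\eta}2\|\nabla f(x_t)\|\le f(x_t)+\frac32\bar L_0\eta^2+\frac{\eta\sigma}{\sqrt{db}}.
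$$

Take full expectations, which are finite by induction because $f\ge f^\star$. Summing over $t<T$ and dividing by $\mu\eta T/2$ gives (4). ∎

**Remark (Variants of the update).** The proof uses the update only through the final bound in (5). That bound also holds for two variants.

- *Staying put on a tie*, which corresponds to $\operatorname{sign}(0)=0$ in [5]. On a tie, (1) gives $2\eta|\langle\nabla\hat f(x),s\rangle|\le\ell\eta^2\|s\|^2$, so the last line of (5) is at least $f(x)$.
- *The three-point rule of [4].* Take the minimum and maximum over $\{x,x+\eta s,x-\eta s\}$. The same upper bounds apply to both.

## B Analysis under Average Smoothness

**Proof of Lemma 5.1.** We have $\min_\pm\hat f_t(x_t^\pm)\le\min_\pm f(x_t^\pm)-\min_\pm r_t(x_t^\pm)$. Thus (3) gives

$$
f(x_{t+1})\le\min_\pm f(x_t^\pm)+|r_t(x_t^+)-r_t(x_t^-)|.
$$

Apply (1) to $f$, take expectations, and use Assumption 3 and $L_1\eta\le\mu$:

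$$
\mathbb Ef(x_{t+1})+\frac{\mu\eta}2\mathbb E\|\nabla f(x_t)\|\le\mathbb Ef(x_t)+\frac{L_0\eta^2}2+\delta.
$$

Sum over $t<T$ and divide by $\mu\eta T/2$. ∎

**Proof of Theorem 5.2.** Condition on $x_t=x$ and drop the index $t$. Represent the direction as $s=\rho Qe_1$, where $Q$ is a uniformly random orthogonal matrix, $\rho\ge0$, and $Q$, $\rho$ and the batch are independent. Put $w=\rho Qe_2$ and $\gamma(\theta)=s\cos\theta+w\sin\theta$ for $0\le\theta\le\pi$.

The curve $\gamma$ runs from $s$ to $-s$. Multiplying $Q$ on the right by a fixed plane rotation preserves its law, so $(\gamma(\theta),\gamma'(\theta))$ is distributed as $(s,w)$ for each $\theta$. Consequently,

$$
\begin{aligned}
\mathbb E|r(x+\eta s)-r(x-\eta s)|
&\le\eta\int_0^\pi\mathbb E\big|\langle\nabla r(x+\eta\gamma(\theta)),\gamma'(\theta)\rangle\big|\,d\theta\\
&=\pi\eta\,\mathbb E|\langle\nabla r(x+\eta s),w\rangle|.
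\end{aligned}
$$

Given $s$ and the batch, $w$ is uniform on the sphere of radius $\|s\|$ in $s^\perp$. Averaging over $w$, then over the batch, and then over $s$ gives

$$
\mathbb E\langle\nabla r(x+\eta s),w\rangle^2
\le\frac{\mathbb E\big[\|s\|^2\,\|\nabla r(x+\eta s)\|^2\big]}{d-1}
\le\frac{\sigma^2}{(d-1)b}.
$$

Lemma 5.1 therefore applies with $\delta=\pi\eta\sigma/\sqrt{(d-1)b}$. ∎

## C Failure without Isotropy

**Proposition C.1.** *There is no absolute constant $C$ such that Assumptions 1–3 with $L_1=0$ imply, for all $\eta,b,T$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac C\mu\left(\frac{F_0}{\eta T}+L_0\eta+\frac{\sigma}{\sqrt{db}}\right).
$$

**Proof.** Let $d\ge16$ and $\alpha=4/\sqrt d$, and choose a unit vector $a$ with $\langle a,e_1\rangle=\alpha$. Define

$$
f_\xi(x)=\tfrac12\langle a,x\rangle^2+\xi\langle e_1,x\rangle,
\qquad\mathbb P(\xi=-1)=\tfrac34,\quad\mathbb P(\xi=3)=\tfrac14.
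$$

Then $L_0=1$, $L_1=0$ and $\sigma^2=3$. Let $s=e_1$ with probability $1/2$, and let $s\sim\mathcal N(0,I/d)$ otherwise. Assumption 3 holds with $\mu=1/\sqrt{2\pi d}$.

Take $x_0=0$, $b=1$ and $\eta=1/\sqrt d$, and put $u_t=\langle a,x_t\rangle$. Then $F_0=0$ and $\|\nabla f(x_t)\|=|u_t|$. The claimed bound reads

$$
\frac1T\sum_{t<T}\mathbb E|u_t|\le K:=C\sqrt{2\pi}\,(1+\sqrt3)\qquad\text{for all }T. \tag{6}
$$

We bound the conditional mean of $u_{t+1}-u_t$ in three cases.

- For a Gaussian direction, it is at least $-\eta/\sqrt d=-1/d$.
- If $s=e_1$ and $\alpha|u_t|<1$, the compared difference $2\eta(\alpha u_t+\xi)$ has the sign of $\xi$. The mean is then $\alpha\eta/2=2/d$.
- If $s=e_1$ and $\alpha|u_t|\ge1$, it is at least $-\alpha\eta=-4/d$.

Together these give $\mathbb E[u_{t+1}-u_t\mid x_t]\ge(\frac12-3\alpha|u_t|)/d$. Summing and using (6), we obtain

$$
\mathbb Eu_T\ge\frac Td\left(\frac12-\frac{12K}{\sqrt d}\right).
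$$

For $d>(24K)^2$, the right side tends to infinity with $T$, which contradicts (6). ∎
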